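\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}

\title{A Short Proof of the Cluster Separation Theorem\\
for Spectral Comparison of Feature Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two feature embeddings can be compared through the eigenvectors of the difference of their kernel matrices. The main theorem of Jalali, Dibaei Nia, and Farnia justifies this method, called SPEC, by bounding how much the eigenvectors mix a differently clustered group of samples with the remaining data. We prove that theorem in two displayed lines. The first is Parseval's identity, in coordinates that diagonalize the two diagonal blocks. The second is the definition of the operator norm, applied to feature vectors. The original proof's Schur complement, matrix inverse, trace inequalities, and eigenvalue residual bound are no longer needed, and singular kernel blocks require no separate treatment. The resulting bound is at least as strong as the original and is asymptotically attained. We also derive the random Fourier feature guarantee for SPEC from scalar concentration alone.
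\end{abstract}

\section{Introduction}

Embedding models with similar benchmark scores may group the same data in different ways. The \emph{Spectral Pairwise Embedding Comparison (SPEC)} method of \citet{spec} looks for such disagreements in the eigenvectors of a matrix $\Lambda$, the normalized difference of the two embeddings' kernel matrices. The large entries of a leading eigenvector are read as a group of samples that only the first embedding treats as a cluster.

This reading rests on Theorem~1 of \citet{spec}, which we call the \emph{cluster separation theorem}. It concerns a sample set that the first embedding isolates, up to an error $\epsilon_1$, and in which the second embedding finds no direction of weight above $\epsilon_2$. The conclusion is that a gap-weighted measure of the eigenvectors' leakage between this set and its complement is at most $4(\epsilon_1^2+\epsilon_2)$.

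In this work, we give a simpler proof. If each of the two diagonal blocks of $\Lambda$ is written in its own eigenbasis, then the block eigenvalues in the theorem are just the diagonal entries of $\Lambda$. Parseval's identity then bounds the leakage by the sum of the squared off-diagonal entries. That sum is controlled by writing the second kernel as an inner product of feature vectors. Beyond the spectral theorem, the argument uses only elementary properties of norms. Our contributions are:
\begin{itemize}[leftmargin=*]
\item A two-step, inverse-free proof of the cluster separation theorem, with the bound $2(\epsilon_1+\sqrt{\epsilon_2})^2\le 4(\epsilon_1^2+\epsilon_2)$ (Theorem~\ref{thm:main}),
\item An example showing that the constants are optimal (Proposition~\ref{prop:sharp}),
\item A short proof of the other theorem of \citet{spec}, on random Fourier features, with the constant $16$ in place of $128$ (Theorem~\ref{thm:rff}).
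\end{itemize}
The last two items are supplements and play no part in the first.

\section{Related Work}

\textbf{Spectral Comparison of Embeddings.}
The setting, hypotheses, and original bounds are due to \citet{spec}. Their Appendix~A.1 is the closest earlier work and the only earlier proof of the cluster separation theorem known to us. We keep their idea of passing through the Frobenius norm of the off-diagonal block of $\Lambda$, and replace the arguments on both sides of that quantity. Later methods include KODA \citep{koda}, which solves a constrained quadratic program, and PromptSplit \citep{promptsplit}, which compares prompt-guided generative models. Their guarantees address other questions, such as sampling and random-feature errors.

\medskip\noindent
\textbf{Matrix Perturbation and Block Matrices.}
Both of our tools are classical. Weighting squared eigenvalue differences by squared eigenvector coordinates is the opening computation of \citet{hw}. We need neither their theorem nor its optimization over doubly stochastic matrices. Factoring a positive semidefinite matrix to bound an off-diagonal block is a standard route to matrix Cauchy--Schwarz inequalities; see \citet{hm} for such inequalities. For the effect of perturbations on invariant subspaces see \citet{dk}, and for sharp eigenvalue bounds under off-diagonal block perturbations see \citet{zl}.

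\medskip\noindent
\textbf{Random Fourier Features.}
These features were introduced by \citet{rr}, and \citet{ss} studied their uniform and mean-square errors. \citet{spec} bound the Frobenius error by a vector Bernstein inequality, and \citet{koda} give a bound of the same order for product kernels. Our argument uses the inequality of \citet{hoeffding} and two standard devices for sub-Gaussian variables: integrating the tail to bound an exponential moment, and averaging such moments by convexity \citep[Chapter~2]{vershynin}.

\section{Preliminaries}

\subsection{Embeddings and Kernel Matrices}
Fix samples $x_1,\ldots,x_n$, embeddings $\psi_1,\psi_2$, and positive semidefinite (PSD) kernels $k_1,k_2$ on the two embedding spaces. For $s=1,2$, let
\[
K_{\psi_s}=\bigl[k_s(\psi_s(x_a),\psi_s(x_b))\bigr]_{a,b=1}^n .
\]
We assume $k_s(y,y)\le1$ for all $y$. This covers both the $[0,1]$-valued kernels and the normalized kernels, such as cosine similarity, considered by \citet{spec}. Kernel values may be negative, and the matrices may have any rank.

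\subsection{Matrix Notation}
For index sets $\I,\J$, the symbols $M[\I,\J]$ and $\bv[\I]$ stand for the corresponding submatrix and subvector. We write $\be_a$ for the $a$th standard basis vector and $\bv(a)$ for the $a$th coordinate of $\bv$. The norm $\|\cdot\|_2$ is the Euclidean norm on vectors and the operator norm on matrices, and $\|\cdot\|_F$ is the Frobenius norm.

\section{Cluster Separation by the Kernel Difference Matrix}

\begin{definition}[\citealp{spec}]
With $A=\frac1nK_{\psi_1}$ and $B=\frac1nK_{\psi_2}$, the \emph{kernel difference matrix} is $\Lambda=A-B$.
\end{definition}

Split $\{1,\ldots,n\}$ into nonempty sets $\I$ and $\J=\I^c$. The two hypotheses say that $\psi_1$ isolates $\I$ and that $\psi_2$ spreads it out.
\begin{itemize}[leftmargin=*]
\item \textbf{Condition 1}: $\|A[\I,\J]\|_F\le\epsilon_1$.
\item \textbf{Condition 2}: $\|B[\I,\I]\|_2\le\epsilon_2$.
\end{itemize}

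\begin{theorem}\label{thm:main}
Assume Conditions 1 and 2. Take any orthonormal eigenbasis $\bv_1,\ldots,\bv_n$ of $\Lambda$, with $\Lambda\bv_i=\lambda_i\bv_i$. Let $\lambda_i^{\I}$ and $\lambda_i^{\J}$ be eigenvalues of $\Lambda[\I,\I]$ and $\Lambda[\J,\J]$, respectively, that are nearest to $\lambda_i$, and define the leakage
\[
L=\sum_{i=1}^n\Bigl[(\lambda_i-\lambda_i^{\I})^2\,\|\bv_i[\I]\|_2^2
+(\lambda_i-\lambda_i^{\J})^2\,\|\bv_i[\J]\|_2^2\Bigr].
\]
Then
\[
L\;\le\;2\,\|\Lambda[\I,\J]\|_F^2\;\le\;2\bigl(\epsilon_1+\sqrt{\epsilon_2}\bigr)^2\;\le\;4\bigl(\epsilon_1^2+\epsilon_2\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}. The remaining statements are proved after it.
\end{proof}

The inequality between the two ends of this chain is Theorem~1 of \citet{spec}. Their Corollary~1 is recovered as well.

\begin{corollary}\label{cor}
Assume Conditions 1 and 2. If $\bv$ is a unit eigenvector of $\Lambda$ whose eigenvalue exceeds $\lambda_{\max}(\Lambda[\J,\J])$ by at least $\gamma>0$, then
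\[
\|\bv[\J]\|_2\le\frac{\sqrt2\,(\epsilon_1+\sqrt{\epsilon_2})}{\gamma}
\le\frac{2\sqrt{\epsilon_1^2+\epsilon_2}}{\gamma}.
\]
\end{corollary}

\begin{remark}[Comparison of the proofs]
Table~\ref{tab} lists the steps of the two proofs. The shorter argument also closes a small gap. The original inverts $B[\I,\I]$, which the hypotheses allow to be singular. For the cosine kernel, this block is singular whenever $|\I|$ exceeds the embedding dimension. The original proof can be extended to this case with a pseudoinverse or a limiting argument, whereas ours applies as it stands.
\end{remark}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.21\linewidth}p{0.45\linewidth}p{0.26\linewidth}@{}}
\toprule
Estimate & \citet{spec} & Appendix~\ref{app:main}\\
\midrule
$L\le2\|\Lambda[\I,\J]\|_F^2$
& Introduce a block-diagonal approximation of $\Lambda$. Sum its squared residuals on the $\bv_i$ by a trace computation. Split each residual in two. Apply a quoted eigenvalue residual bound to each part.
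& Diagonalize the diagonal blocks and apply Parseval's identity.\\
\addlinespace
$\|B[\I,\J]\|_F^2\le\epsilon_2$
& Invert $B[\I,\I]$. Invoke positivity of the Schur complement and take its trace. Bound the inverse from below in the PSD order. Carry that bound through the trace.
& Factor $B$ and apply the definition of the operator norm.\\
\bottomrule
\end{tabular}
\caption{The two estimates behind Theorem~\ref{thm:main}, and how each proof obtains them.}
\label{tab}
\end{table}

The next statement shows that no longer argument could give better universal constants.

\begin{proposition}\label{prop:sharp}
Neither the factor $2$ in $L\le2(\epsilon_1+\sqrt{\epsilon_2})^2$ nor the factor $4$ in $L\le4(\epsilon_1^2+\epsilon_2)$ can be replaced by a smaller constant. If both kernels take only nonnegative values, then $L\le2(\epsilon_1^2+\epsilon_2)$, and this factor is optimal for that class.
\end{proposition}

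We finally turn to the approximation that SPEC uses on large datasets. Suppose that each kernel is normalized and shift-invariant with spectral distribution $p_s$, that is, $k_s(y,y')=\mathbb{E}_{\omega\sim p_s}\cos(\omega^\top(y-y'))$. For each $s$, draw $\omega^{(s)}_1,\ldots,\omega^{(s)}_m$ independently from $p_s$ and set
\[
\widehat k_s(y,y')=\frac1m\sum_{r=1}^m\cos\bigl((\omega^{(s)}_r)^\top(y-y')\bigr).
\]
Let $\widehat K_{\psi_s}$ and $\widehat\Lambda$ be the resulting kernel matrices and kernel difference matrix. Theorem~2 of \citet{spec} is the following statement with $128$ in place of $16$.

\begin{theorem}\label{thm:rff}
Let $\widehat\bv_1,\ldots,\widehat\bv_n$ be an orthonormal eigenbasis of $\widehat\Lambda$, with eigenvalues $\widehat\lambda_1,\ldots,\widehat\lambda_n$. For $0<\delta<1$, with probability at least $1-\delta$,
\[
\sum_{i=1}^n\bigl\|\Lambda\widehat\bv_i-\widehat\lambda_i\widehat\bv_i\bigr\|_2^2\le\frac{16\log(3/\delta)}{m}.
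\]
\end{theorem}

\section{Conclusion}
The cluster separation theorem for SPEC follows from Parseval's identity and a factorization of one kernel matrix. The proof also shows which assumptions matter. Apart from Conditions 1 and 2, it uses only that $A$ is symmetric and that $B$ is PSD with trace at most one. In particular, Theorem~\ref{thm:main} remains true when the first similarity function is symmetric but not PSD.

\begin{thebibliography}{99}
\small
\bibitem[Davis and Kahan(1970)]{dk}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Hoffman and Wielandt(1953)]{hw}
A.~J. Hoffman and H.~W. Wielandt. The variation of the spectrum of a normal matrix. \emph{Duke Math. J.}, 20:37--39, 1953.

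\bibitem[Horn and Mathias(1990)]{hm}
R.~A. Horn and R.~Mathias. Cauchy--Schwarz inequalities associated with positive semidefinite matrices. \emph{Linear Algebra Appl.}, 142:63--82, 1990.

\bibitem[Jalali et~al.(2025)]{spec}
M.~Jalali, B.~Dibaei Nia, and F.~Farnia. Towards an explainable comparison and alignment of feature embeddings. In \emph{ICML}, 2025. arXiv:2506.06231.

\bibitem[Lotfian et~al.(2026)]{promptsplit}
M.~Lotfian, M.~Jalali, and F.~Farnia. PromptSplit: Revealing prompt-level disagreement in generative models. arXiv:2602.04009, 2026.

\bibitem[Rahimi and Recht(2007)]{rr}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem[Sutherland and Schneider(2015)]{ss}
D.~J. Sutherland and J.~Schneider. On the error of random Fourier features. In \emph{UAI}, 2015. arXiv:1506.02785.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

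\bibitem[Wu et~al.(2026)]{koda}
Y.~Wu, M.~Jalali, and F.~Farnia. KODA: Contrastive representation comparison and alignment for vision-language foundation models. In \emph{ICML}, 2026. arXiv:2606.04180.

\bibitem[Zhang and Li(2026)]{zl}
L.-H. Zhang and R.-C. Li. A sharp unitarily invariant norm bound for the off-diagonal block perturbation of a Hermitian matrix. arXiv:2608.29009, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{First inequality.} Orthogonal changes of coordinates within $\I$ and within $\J$ preserve the spectra of $\Lambda$ and of its diagonal blocks, as well as $\|\bv_i[\I]\|_2$, $\|\bv_i[\J]\|_2$, and $\|\Lambda[\I,\J]\|_F$. We may therefore assume that $\Lambda[\I,\I]$ and $\Lambda[\J,\J]$ are diagonal. Each entry $\Lambda_{aa}$ is then an eigenvalue of its block, and so is no closer to $\lambda_i$ than that block's nearest eigenvalue. Hence
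\begin{equation}\label{eq:parseval}
L\;\le\;\sum_{a=1}^n\sum_{i=1}^n(\lambda_i-\Lambda_{aa})^2\,\bv_i(a)^2
\;=\;\sum_{a=1}^n\|\Lambda\be_a-\Lambda_{aa}\be_a\|_2^2
\;=\;2\,\|\Lambda[\I,\J]\|_F^2 .
\end{equation}
The first equality is Parseval's identity, since $\langle\Lambda\be_a-\Lambda_{aa}\be_a,\bv_i\rangle=(\lambda_i-\Lambda_{aa})\bv_i(a)$. In the second, both sides are the sum of the squared off-diagonal entries of $\Lambda$.

\medskip\noindent
\emph{Remaining inequalities.} In the original coordinates, write the PSD matrix $B$ as $FF^\top$, and let $X$ and $Y$ consist of the rows of $F$ indexed by $\I$ and $\J$. Then $\|X\|_2^2=\|B[\I,\I]\|_2\le\epsilon_2$ and $\|Y\|_F^2=\sum_{b\in\J}B_{bb}\le1$. Applying $\|Xy\|_2\le\|X\|_2\|y\|_2$ to each column $y$ of $Y^\top$ gives
\begin{equation}\label{eq:gram}
\|\Lambda[\I,\J]\|_F\;=\;\|A[\I,\J]-XY^\top\|_F
\;\le\;\epsilon_1+\|X\|_2\|Y\|_F\;\le\;\epsilon_1+\sqrt{\epsilon_2}.
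\end{equation}
Finally, $(\epsilon_1+\sqrt{\epsilon_2})^2\le2(\epsilon_1^2+\epsilon_2)$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Extend $\bv$ to an orthonormal eigenbasis of $\Lambda$. Its term in $L$ is at least $\gamma^2\|\bv[\J]\|_2^2$, and all other terms are nonnegative. Now apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
For $\alpha,\beta\ge0$ we have $(\alpha-\beta)^2\le\alpha^2+\beta^2$. With nonnegative kernels, using this entrywise in \eqref{eq:gram} gives
\[
\|\Lambda[\I,\J]\|_F^2\le\|A[\I,\J]\|_F^2+\|XY^\top\|_F^2\le\epsilon_1^2+\epsilon_2 ,
\]
so $L\le2(\epsilon_1^2+\epsilon_2)$ by \eqref{eq:parseval}.

For optimality, use cosine kernels, take $\I=\{1\}$, and fix $t\in[0,1]$. Let $\psi_2$ send all samples to the same unit vector. Let $\psi_1$ send $x_1$ to $(1,0)$ and all other samples to $(-t,\sqrt{1-t^2})$. Conditions 1 and 2 hold with $\epsilon_1=t\sqrt{n-1}/n$ and $\epsilon_2=1/n$. Both diagonal blocks of $\Lambda$ vanish, and its other $2(n-1)$ entries equal $-(1+t)/n$. Therefore
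\[
L=\sum_{i=1}^n\lambda_i^2=\|\Lambda\|_F^2=\frac{2(1+t)^2(n-1)}{n^2}.
\]
As $n\to\infty$,
\[
\frac{L}{(\epsilon_1+\sqrt{\epsilon_2})^2}\longrightarrow2,
\qquad
\frac{L}{\epsilon_1^2+\epsilon_2}\longrightarrow\frac{2(1+t)^2}{1+t^2}.
\]
The second limit is $4$ at $t=1$. It is $2$ at $t=0$, where all kernel values are nonnegative. \qed

\subsection{Proof of Theorem~\ref{thm:rff}}
Let $Z_1,\ldots,Z_N$, with $N=2n^2$, list the entries of the two matrices $\widehat K_{\psi_s}-K_{\psi_s}$. Each $Z_j$ is an average of $m$ independent $[-1,1]$-valued variables, minus its expectation. For such a variable, the inequality of \citet[Theorem~2]{hoeffding} states that $\mathbb{P}(|Z_j|\ge t)\le2e^{-mt^2/2}$ for all $t>0$. Thus
\[
\mathbb{E}\,e^{mZ_j^2/4}
=1+\int_1^\infty\mathbb{P}\bigl(e^{mZ_j^2/4}>u\bigr)\,du
\le1+\int_1^\infty\frac{2}{u^2}\,du=3 .
\]
Let $R$ be the sum in the theorem. Since the $\widehat\bv_i$ form an orthonormal eigenbasis of $\widehat\Lambda$, and since $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$,
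\[
R=\sum_{i=1}^n\|(\Lambda-\widehat\Lambda)\widehat\bv_i\|_2^2
=\|\Lambda-\widehat\Lambda\|_F^2\le\frac4N\sum_{j=1}^NZ_j^2 .
\]
Convexity of the exponential gives
\[
\mathbb{E}\,e^{mR/16}\le\frac1N\sum_{j=1}^N\mathbb{E}\,e^{mZ_j^2/4}\le3,
\]
whatever the dependence among the $Z_j$. By Markov's inequality, $\mathbb{P}\bigl(R>16\log(3/\delta)/m\bigr)\le\delta$. \qed

\end{document}
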